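# Randomization Beats Finite Differences in Smooth Minimax Optimization with an Exact First and Zeroth-Order Hybrid Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning leads to minimax problems in which the dual variable has gradients, while the $d$-dimensional primal variable can be probed only through function values. Simulating a first-order method multiplies its complexity by $d$, giving $\tilde O(d\epsilon^{-3})$ queries for smooth nonconvex-concave problems. We study whether this product is necessary when the oracle is exact and the primal variable is unconstrained. For deterministic algorithms it is: we prove an $\Omega(d\epsilon^{-3})$ lower bound in sufficiently high primal and dual dimension. For randomized algorithms it is not: whenever $d\ge1/\epsilon$, an $\epsilon$-stationary point can be found with $\tilde O(d\epsilon^{-3+1/5000})$ expected queries. No bilinearity, low rank or higher-order smoothness is assumed. The same separation holds in the condition number under strong concavity. The algorithm rests on a dimension-free structural result: on a dual level set, the coupling of a smooth function that is concave in the dual variable is nearly bilinear along random primal directions.

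## Introduction

Language models offered as a service return predictions but no derivatives, so continuous prompts must be tuned from function values (Sun et al. 2022). To handle imbalanced data, Zhang et al. (2025) write AUC maximization as a nonconvex-concave saddle point problem. Their method, BPT-FZG, estimates the prompt gradient by finite differences and differentiates exactly in the remaining variables. They show that its convergence resembles that of first-order gradient descent ascent, with additional factors of the prompt dimension $d$.

However, this leaves open what the hybrid oracle is worth. With exact oracles, the first-order complexity of smooth nonconvex-concave optimization is of order $\epsilon^{-3}$, and finite differences turn it into $d\epsilon^{-3}$. To our knowledge, this is the best known general bound when $d\ge1/\epsilon$. It spends $d$ values on every iteration and never uses a dual gradient to learn about the primal variable.

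Dual gradients do carry such information. If the coupling is $\langle x,Ay\rangle$, then $d+1$ of them reveal $A$. A nonlinear coupling, however, can disclose one new primal direction per iteration, and we show that this defeats every deterministic algorithm.

In this paper, we show that randomization overcomes the obstacle. We split the coupling into a linear part, which we learn using dual gradients, and a remainder that random vectors barely see. The remainder is then tracked with far fewer than $d$ measurements per iteration.

### Main Contributions

- We give a randomized algorithm that improves polynomially on $d$ times the first-order complexity. It applies to all smooth nonconvex-concave and nonconvex-strongly-concave problems with an exact hybrid oracle, an unconstrained primal variable and a bounded dual domain (Theorem 1).
- We prove that the product is optimal for deterministic algorithms, up to logarithms, in sufficiently high dimension (Theorem 2). This separates randomized from deterministic algorithms.
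- We prove that smoothness and dual concavity force approximate bilinearity on dual level sets, in the sense of mean width, with no dependence on either dimension (Lemma 1).

The gain in the exponent is small, and we do not determine the optimal randomized exponent.

## Related Works

### Minimax Optimization with Hybrid Oracles

First-order methods attain $\tilde O(\epsilon^{-3})$ in the concave case and $\tilde O(\sqrt\kappa\epsilon^{-2})$ with condition number $\kappa$ (Thekumparampil et al. 2019; Lin, Jin, and Jordan 2020). Matching lower bounds are known (Li et al. 2021; Pan, Zheng, and Li 2026; Wu, Gu, and Yang 2026). Mixed oracles were studied by Sadiev et al. (2020) and Gladin et al. (2021), and Dorn et al. (2026) prove convex-concave lower bounds using a known coupling. Cutting-plane methods are effective when one block is small (Fomin and Gasnikov 2026). In our setting their roughly $d$ cuts cost $d^2$ values, so they give no gain for $d\ge1/\epsilon$. For minimization, Yue et al. (2023) reduce the dimension dependence under spectral assumptions on the Hessian, which we do not make.

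### Techniques

Our outer loop is the hybrid proximal extragradient method (Solodov and Svaiter 1999). Lemma 1 concerns almost linear maps in the spirit of Kalton and Peck (1979), and its main tool is the $K$-convexity bound of Pisier (1989). Charging model updates to a Frobenius norm is familiar from Kaczmarz's method and from Karmarkar, O'Carroll, and Sidford (2025). We also borrow the potential of Beck and Teboulle (2009), best-response dynamics for monotone games (Hofbauer and Sandholm 2009), and the idea of topping up estimation noise to a fixed level (Ahn, Korattikara, and Welling 2012). The lower bound uses a resisting oracle (Nemirovski and Yudin 1983) with gates and a radial cutoff modeled on Carmon et al. (2020).

## Methodology

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes universal constants. The notation $\tilde O$ hides logarithms of the problem parameters. Iteration and sample counts are rounded up.

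### Brief Review of Hybrid Minimax Optimization

We consider
$$\min_{x\in\mathbb R^d}\Big\{\Phi(x)=\max_{y\in\mathcal Y}f(x,y)\Big\},$$
where $\mathcal Y$ is a known compact convex set of any finite dimension. A *hybrid query* at $(x,y)$ returns the exact pair $(f(x,y),\nabla_yf(x,y))$. Only queries are counted.

Proximal steps in $x$ reduce this problem to the following class. Call $F$ **$T$-regular** if:

- $F$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$;
- $\nabla_xF$ is $3$-Lipschitz in $x$ and $T$-Lipschitz in $y$;
- $\nabla_yF$ is $T$-Lipschitz in $x$ and $3T^2$-Lipschitz in $y$.

Let $w^*=(x^*,y^*)$ be its saddle point. The basic task is to halve a known bound on $|w_0-w^*|$, which we rescale to $1$. For this task we assume $d\ge T$ and set
$$K=T^{1/1000},\qquad R=T/K=K^{999},\qquad \omega=K^{-100}.$$
We assume that $K$ exceeds a large universal constant. Otherwise $T=O(1)$, and finite differences solve the task in $O(d)$ queries.

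### Proximal Rounds

Round $t$ starts from $w_{t-1}=(x_{t-1},y_{t-1})$. Let $y^0$ maximize $F(x_{t-1},y)-\frac R2|y-y_{t-1}|^2$. In the coordinates $x=x_{t-1}+u/\sqrt R$ and $y=y^0+v/\sqrt R$, define
$$\tilde F(u,v)=F(x,y)+\tfrac12|u|^2-\tfrac R2|y-y_{t-1}|^2,\qquad \varphi(u)=\max_v\tilde F(u,v),$$
$$g(v)=\tilde F(0,v)-\tilde F(0,0)\le0,\qquad c(v)=\nabla_xF(x_{t-1},y)/\sqrt R.$$
Throughout, $v$ ranges over feasible points. Both $c$ and the maximizer defining $\varphi$ are $K$-Lipschitz. The function $\varphi$ is $1$-strongly convex and $2K^2$-smooth, and
$$\big|\tilde F(u,v)-\tilde F(0,0)-g(v)-\langle u,c(v)\rangle-\tfrac12|u|^2\big|\le\frac{3|u|^2}{2R}.\tag{1}$$

A round seeks $u$ with $|\nabla\varphi(u)|\le1/10$. Nesterov's method with finite differences needs $\tilde O(dK)$ queries, and we aim for $\tilde O(dK^{4/5})$. We call a round **calm** if $|c(0)|\le K^3$ and $\sqrt R|y^0-y_{t-1}|\le K^3$.

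We use two primitives. An inner product $\langle s,c(v)\rangle$ costs two values. A maximization over $v$ costs $\tilde O(K\sqrt R)$ dual gradients by accelerated projected ascent. We run both to accuracy $(dT)^{-C}$ with $C$ large, so that their errors are absorbed by the additive slack in the estimates below. We therefore write them as exact.

### Learning the Coupling from Dual Gradients

We keep one matrix $A$ with $\|A\|\le2K$ across all rounds. Define the remainder and the split payoff by
$$e(v)=c(v)-c(0)-Av,\qquad L(\mathbf u,v)=g(v)+\langle u_1,e(v)\rangle+\langle u_2,Av\rangle,$$
where $\mathbf u=(u_1,u_2)$. The map $e$ is $3K$-Lipschitz. The best response $v'=\mathrm{BR}(\mathbf u)$ maximizes the $1$-strongly concave function $\tilde F(u_1,v)+\langle u_2-u_1,Av\rangle$ over $|v|\le K^5$. By (1),
$$L(\mathbf u,\bar v)\le L(\mathbf u,v')-\tfrac12|\bar v-v'|^2+3|u_1|^2/R\qquad(|\bar v|\le K^5).\tag{2}$$

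**Learn.** Draw a uniform unit vector $s$ and compute $v=\mathrm{BR}(K^{128}s,0)$. If $\langle s,e(v)\rangle\le\omega$, stop. Otherwise replace $A$ by the Frobenius projection of $A+K^{-110}sv^\top$ onto $\{\|A\|\le2K\}$, and repeat.

Let $\mathcal V=\{v:|v|\le K^5,\ g(v)\ge-K^{27}\}$, a convex set containing $0$. We call $A$ **good** for the round if $\mathbb E_s\max_{v\in\mathcal V}\langle s,e(v)\rangle\le3\omega$. The remainder of a good matrix can still be large, but it is nearly orthogonal to a random vector.

### Acceleration with Incomplete Measurements

A *sketch* of $a\in\mathbb R^d$ uses fresh standard Gaussian vectors $s_i$:
$$S_n(a)=\frac1n\sum_{i\le n}\langle a,s_i\rangle s_i,\qquad \sigma=\frac1n\Big(\sum_{i\le n}\langle a,s_i\rangle^2\Big)^{1/2}.$$
The observable number $\sigma$ is its noise level.

**Equilibrate$(\hat\theta)$.** Start at $v=0$, put $\alpha=K^{-23}$, and repeat the following $K^{24}$ times:
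$$\hat u_2=-(c(0)+Av+\hat\theta),\quad \hat u_1=\hat u_2-2\big(S_{d/K^{25}}(e(v))-\hat\theta\big),\quad v\leftarrow(1-\alpha)v+\alpha\,\mathrm{BR}(\hat{\mathbf u}).$$

Momentum is applied to the remainder $e(v)$ rather than to $v$. For iterates $v_0,v_1,\dots$, write $a_j=e(v_j)$, $a_{-1}=a_0$, and
$$\theta_j=a_{j-1}+\beta_j(a_{j-1}-a_{j-2}),\qquad \beta_j=\frac{(j-2)_+}{j+1},\qquad \delta_j=a_j-\theta_j.$$
The algorithm stores only estimates $\hat a_j$. An inner product with $\delta_j$ costs $O(1)$ queries.

**Phase$(v_0,h)$.** Put $\nu=\sqrt h/10$, $N=\lceil100K\rceil$ and $b=\lceil K^{1/5}\rceil$. Draw $\zeta_0\sim\mathcal N(0,I_d)$ and measure $\hat a_0=\hat a_{-1}=a_0$ exactly. For $j=1,\dots,N$:

1. Form $\bar\theta_j=\hat a_{j-1}+\beta_j(\hat a_{j-1}-\hat a_{j-2})$ and $\hat\theta_j=\bar\theta_j+\bar\sigma_j\zeta_0$, with $\bar\sigma_j$ given by (3).
2. Compute $v_j=\text{Equilibrate}(\hat\theta_j)$.
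3. Set $\hat a_j=\bar\theta_j+S_{d/b}(\delta_j)$, and let $\sigma_j$ be the noise level of this sketch.
4. If $b$ divides $j$, or if $\sigma_j>\nu/(2b^{3/2}\sqrt d)$, *reset* $\hat a_j,\hat a_{j-1}$ to their exact values.

The phase returns $v_N$. Unrolling the recursion gives $\bar\theta_j-\theta_j=\sum_i\gamma_{ji}(S_{d/b}(\delta_i)-\delta_i)$. The sum runs over the at most $b$ steps since the last reset, and the known coefficients lie in $[0,2b]$. We choose
$$\bar\sigma_j^2=\nu^2/d-\sum_i\gamma_{ji}^2\sigma_i^2,\tag{3}$$
which is nonnegative by Step 4. Every step thus has the same total noise level. This is why the errors will not accumulate under acceleration.

> **Algorithm 1: Halving the distance to the saddle point**
>
> **Input:** $w_0$ with $|w_0-w^*|\le1$. Initialize $A=0$.
>
> **For** $t=1,\dots,\lceil4R\rceil$:
>
> 1. If the round is calm, run Learn. Starting from $v=0$, apply $v\leftarrow\text{Phase}(v,h)$ for $h=K^6,K^6/2,\dots$ while $h\ge K^{-6}$. Set $\tilde u=-c(v)$.
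> 2. If the round is not calm, or if $|\nabla\varphi(\tilde u)|>1/10$, use Nesterov's method to find $\tilde u$ with $|\nabla\varphi(\tilde u)|\le1/10$.
> 3. Let $\tilde w_t=(\tilde x_t,\tilde y_t)$ correspond to $\tilde u$ and the maximizer of $\tilde F(\tilde u,\cdot)$. Set $w_t=(x_{t-1}-\nabla_xF(\tilde w_t)/R,\ \tilde y_t)$.
>
> **Output:** the average of the $\tilde w_t$.

## Convergence

We now state the guarantees. All proofs are in the Appendix.

**Assumption 1.** *The gradient of $f$ is $\ell$-Lipschitz on $\mathbb R^d\times\mathcal Y$, each $f(x,\cdot)$ is concave, $\mathcal Y$ has diameter at most $D$, and $\Phi(0)-\inf\Phi\le\Delta$.*

**Definition 1.** *Let $\Phi_{1/2\ell}(x)=\min_p\Phi(p)+\ell|p-x|^2$. A point $x$ is $\epsilon$-stationary if $|\nabla\Phi_{1/2\ell}(x)|\le\epsilon$.*

This is the criterion used for BPT-FZG. The first lemma explains why a good matrix exists.

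**Lemma 1.** *Let $F$ be concave in $y$, and let $\nabla_xF$ be $\ell_1$-Lipschitz in $x\in\mathbb R^d$ and $\ell_2$-Lipschitz in $y$. Suppose $F(x_0,\cdot)$ varies by at most $\Gamma>0$ on a compact convex set $\mathcal K$ of diameter $D_{\mathcal K}$. Then there is a matrix $B$ with $\|B\|\le2\ell_2$ such that, for a uniform unit vector $s$,*
$$\mathbb E\max_{y,y'\in\mathcal K}\big\langle s,\nabla_xF(x_0,y)-\nabla_xF(x_0,y')-B(y-y')\big\rangle\le C\sqrt{\ell_1\Gamma}\,\log\Big(2+\frac{\ell_2D_{\mathcal K}}{\sqrt{\ell_1\Gamma}}\Big).$$

The next three lemmas concern Algorithm 1 on a $T$-regular function with $d\ge T$.

**Lemma 2.** *The output is always within $1/2$ of $w^*$. Moreover, $|w_t-w^*|^2\le1.1$ for all $t$, and only $O(R/K^2)$ rounds are not calm.*

**Lemma 3.** *In expectation, Learn draws $O(dK^{212})$ directions in total, and it ends with a matrix that is not good in $O(1)$ rounds.*

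**Lemma 4.** *In a calm round with a good matrix, with probability $1-O(K^{-2})$, the phases use $\tilde O(dK^{4/5})$ queries and yield $|\nabla\varphi(\tilde u)|\le1/10$.*

For the main results, let $0<\epsilon\le\ell D$ and $M=1+\ell\Delta/\epsilon^2$. Put $T=\ell D/\epsilon$ in the concave case, and $T=\sqrt{\ell/\mu}$ when $f(x,\cdot)$ is $\mu$-strongly concave. The first-order complexity is then $\tilde O(TM)$.

**Theorem 1.** *Under Assumption 1, there is a randomized algorithm that always returns an $\epsilon$-stationary point and whose expected number of exact hybrid queries is*
$$\tilde O\left(\frac{d\,T\,M}{\min\{d,T\}^{1/5000}}\right).$$

**Theorem 2.** *Suppose $T,M\ge C$ and $d\ge C(TM)^6$. Every deterministic algorithm needs $\Omega(dTM)$ exact hybrid queries to find an $\epsilon$-stationary point of some instance satisfying Assumption 1, with dual dimension $O(dTM)$. This holds in both cases; in the strongly concave case the instance has $D=\Theta(T\epsilon/\ell)$.*

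**Corollary 1.** *Fix $\ell,D,\Delta$, allow any dual dimension, and let $\epsilon\to0$ with $d\ge\epsilon^{-19}$. The deterministic hybrid complexity of nonconvex-concave optimization is $\tilde\Theta(d\epsilon^{-3})$, while the randomized complexity is $\tilde O(d\epsilon^{-2.9998})$.*

**Remark 1.** *These are worst-case results for the general smooth class with exact oracles. They do not cover stochastic oracles, and special objectives such as square-loss AUC can be easier. We chose the exponents to keep the proof short, and the constants are far too large for practical use.*

## Conclusion

For smooth minimax problems with an exact hybrid oracle in high dimension, finite differences are optimal among deterministic methods up to logarithms, and polynomially suboptimal among randomized ones. The improvement combines dual gradients, which reveal an approximately linear coupling, with incomplete measurements of what remains. The optimal randomized exponent remains open.

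## Appendix

Besides Gaussian and spherical concentration, we use two classical results (Pisier 1989).

- **$K$-convexity.** Let a finite-dimensional normed space $X$ be within Banach–Mazur distance $\varrho$ of Euclidean space. The projection of $X$-valued functions of a Gaussian vector onto their linear part has $L^2$ operator norm at most $C\log(1+\varrho)$.
- **Sudakov's inequality.** A set $E\subset\mathbb R^d$ has an $r$-net whose log-cardinality is at most $C(\mathbb E\sup_{a\in E}\langle\zeta,a\rangle/r)^2$, where $\zeta\sim\mathcal N(0,I_d)$.

### Proof of Lemma 1

Rescale $y$ so that $\ell_2=1$, and write $\chi(y)=\nabla_xF(x_0,y)$. For a convex combination $\bar y=\sum\lambda_iy_i$ in $\mathcal K$, the function
$$J(x)=F(x,\bar y)-\sum\lambda_iF(x,y_i)$$
is nonnegative and $2\ell_1$-smooth on $\mathbb R^d$. Hence $|\nabla J|^2\le4\ell_1J$, which gives
$$\Big|\chi(\bar y)-\sum\lambda_i\chi(y_i)\Big|\le2\sqrt{\ell_1\Gamma}.\tag{4}$$

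Let $Z$ be the convex hull of the pairs $(\chi(y)-\chi(y'),y-y')$, and put $r=4\sqrt{\ell_1\Gamma}$. The set $Z$ is symmetric. By (4), every $(p,v)\in Z$ satisfies $|p|\le|v|+r$. Let $\|\cdot\|_X$ be the norm whose unit ball is the Euclidean $r$-neighborhood of $Z$. Its distance to a Euclidean norm is $O(1+D_{\mathcal K}/r)$, and
$$|p|\le|v|+3r\|(p,v)\|_X\quad\text{for all }(p,v).\tag{5}$$

Let $\xi\sim\mathcal N(0,I_d/d)$. By the minimax theorem,
$$\min_{\|B\|\le2}\mathbb E\max_{(p,v)\in Z}\langle\xi,p-Bv\rangle=\sup_{(p,v)}\Big\{\mathbb E\langle\xi,p(\xi)\rangle-2\|\mathbb E\,v(\xi)\xi^\top\|_*\Big\},\tag{6}$$
where the supremum is over measurable maps into $Z$. Fix such a map, with linear part $(P\xi,V\xi)$. The expression in braces equals $\operatorname{tr}P/d-2m$, where $m=\|V\|_*/d$. By $K$-convexity,
$$\big(\mathbb E\|(P\xi,V\xi)\|_X^2\big)^{1/2}\le k:=C\log(2+D_{\mathcal K}/r).$$
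For a symmetric contraction $Q$, the vector $\xi$ has the law of $Q\xi$ plus an independent centered Gaussian. By Jensen's inequality, the same bound therefore holds for $(PQ\xi,VQ\xi)$. Now (5) gives
$$\|PQ\|_F\le\|VQ\|_F+3rk\sqrt d.$$
Choose $Q=(I+(V^\top V)^{1/2}/m)^{-1/2}$, or $Q=I$ if $m=0$. Then $\|VQ\|_F^2\le m\|V\|_*=dm^2$ and $\|Q^{-1}\|_F^2\le2d$. Thus
$$\operatorname{tr}P\le\|PQ\|_F\|Q^{-1}\|_F\le\sqrt2\,d\,(m+3rk).$$
So (6) is at most $5rk$. Passing to $s=\xi/|\xi|$ costs the factor $1/\mathbb E|\xi|\le2$. ∎

### Proof of Lemma 2

The vector $R(w_{t-1}-w_t)$ belongs to the saddle operator of $F$ at $\tilde w_t$, including the normal cone of the domain. Strong monotonicity gives
$$R\langle w_{t-1}-w_t,\tilde w_t-w^*\rangle\ge|\tilde w_t-w^*|^2.$$
Also $|w_t-\tilde w_t|^2=|\nabla\varphi(\tilde u)|^2/R\le1/(100R)$. Expanding the inner product yields
$$|w_t-w^*|^2+|\tilde w_t-w_{t-1}|^2+\tfrac2R|\tilde w_t-w^*|^2\le|w_{t-1}-w^*|^2+\tfrac1{50R}.$$
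Summing shows that $|w_t-w^*|^2\le1.1$ and $\sum_t|\tilde w_t-w_{t-1}|^2\le1.1$. It also shows that the average of $|\tilde w_t-w^*|^2$ is at most $1.1/8<1/4$.

Suppose $\sqrt R|\tilde w_t-w_{t-1}|\le K/4$. Then $|c(0)|=|\nabla\varphi(0)|\le K^3/2+1/10$ and $\sqrt R|y^0-y_{t-1}|\le(K+K^2)/4$, so the round is calm. This condition fails in only $O(R/K^2)$ rounds. ∎

### Proof of Lemma 3

Let $\Gamma=K^7\sqrt R$ and $\mathcal K=\{y:F(x^*,y)\ge F(w^*)-\Gamma\}$. This set is convex and has diameter $O(\sqrt\Gamma)$. We first show that it contains $y^0$ and every point tested in a calm round.

The vector $R(y^0-y_{t-1})$ is a supergradient of $F(x_{t-1},\cdot)$ at $y^0$, and $F(x_{t-1},y^*)\ge F(w^*)$. Hence $F(x_{t-1},y^0)\ge F(w^*)-2K^3\sqrt R$. By (2), a tested $v$ has $g(v)\ge-K^{135}$. Convexity in $x$ and $|c(v)|\le2K^6$ then give
$$F(x^*,y)\ge F(x_{t-1},y^0)+g(v)-K^6-3K^6\sqrt R\ge F(w^*)-\Gamma.$$
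The same estimate applies to $v=0$.

Apply Lemma 1 at $x^*$ and set $A^*=B/R$, so that $\|A^*\|\le2K$. Replacing $x^*$ by $x_{t-1}$ changes $c$ by $O(R^{-1/2})$. Thus there is a function $\mathrm{err}\ge0$ such that every tested point satisfies
$$\langle s,c(v)-c(0)-A^*v\rangle\le\mathrm{err}(s),\qquad \mathbb E\,\mathrm{err}(s)\le C\sqrt{\Gamma/R}\,\log T\le\omega/10.$$

At an update we have $\langle s,(A^*-A)v\rangle\ge\omega-\mathrm{err}(s)$ and $|v|\le K^5$. So $\|A-A^*\|_F^2$ decreases by at least $K^{-110}(\omega-2\,\mathrm{err}(s))$. Given the past, its expected decrease at any draw is therefore at least $K^{-210}(\Pr[\text{update}]-1/5)$.

This potential starts at no more than $4K^2d$, and at most $\lceil4R\rceil$ draws are not updates. Summing over the first $n$ draws and letting $n\to\infty$ bounds the expected number of draws by $O(dK^{212})$.

When Learn stops, (2) gives, for every $\bar v\in\mathcal V$,
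$$K^{128}\langle s,e(\bar v)\rangle\le K^{27}+K^{128}\omega+1.$$
Hence $\max_{\mathcal V}\langle s,e\rangle\le2\omega$. This maximum is $3K^6$-Lipschitz in $s$. If $A$ is not good, spherical concentration bounds the probability of stopping by $2\exp(-\Omega(dK^{-212}))\le2\exp(-\Omega(\sqrt d))$. Multiplying by the $O(d^2)$ expected draws gives $O(1)$. ∎

### Proof of Lemma 4

Condition on the past, including the good matrix $A$. Write $\diamond$ for any scalar or vector of size $O(K^{-40})$, and put $\eta=K^{-8}$.

**Step 1: the noise.** For $a\ne0$, let $\pi_i=\langle a,s_i\rangle/|a|$, and let $\gamma$ be an auxiliary standard normal variable. Define $\zeta$ as $\gamma a/|a|$ plus the projection of $\sum\pi_is_i/|\pi|$ onto $a^\perp$. Then $\zeta$ is standard Gaussian, independent of the past, and
$$S_n(a)=a+\sigma\zeta+r,\qquad \sigma=\frac{|a||\pi|}n,\qquad r=\Big(\frac{|\pi|^2}n-1\Big)a-\frac{\sigma\gamma a}{|a|}.$$
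For $a=0$, take any fresh $\zeta$.

All our sketches have $n\ge K^{900}$. Since $A$ is good and $e(0)=0$, we have $\mathbb E\max_{\mathcal V}|\langle\zeta,e\rangle|\le6\omega\sqrt d$. By the Chebyshev and Markov inequalities, with probability $1-O(K^{-30})$,
$$\sigma\le\frac{2|a|}{\sqrt n},\quad |r|\le K^{-400}|a|,\quad |\zeta|\le2\sqrt d,\quad \max_{\mathcal V}|\langle\zeta,e\rangle|\le K^{-70}\sqrt d.\tag{7}$$
A round uses at most $K^{26}$ sketches. We may therefore assume (7) for all of them, and its last two bounds for each $\zeta_0$.

Fix a phase. Let $G=[\zeta_0,\dots,\zeta_N]$, where $\zeta_j$ comes from the sketch of $\delta_j$. This is a standard Gaussian matrix. Define $\Xi=\{\nu Gz/\sqrt d:|z|=1\}$. All $v_j$ lie in the ball of radius $K^5$, so $|\theta_j|\le9K^6$ and $|\delta_j|\le12K^6$. By (3) and (7),
$$\hat\theta_j=\theta_j+\xi_j+O(K^{-300})\quad\text{with }\xi_j\in\Xi,\qquad \max_{\xi\in\Xi}\max_{\mathcal V}|\langle\xi,e\rangle|=\diamond.\tag{8}$$
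Set $\xi_0=\nu\zeta_0/\sqrt d$. Except with probability $e^{-\Omega(d)}$ we have $\|G\|\le2\sqrt d$, so that $|\xi|\le2\nu$ on $\Xi$.

**Step 2: changing the noise is almost free.** Define
$$\Psi_\xi(v)=g(v)-\tfrac12|c(v)|^2-\langle\xi,c(v)\rangle,\qquad W_\xi(a)=\max_{v\in\mathcal V}\big\{\Psi_\xi(v)-24K^6|e(v)-a|\big\}.$$
We claim that, with probability $1-e^{-\Omega(\sqrt d)}$,
$$|W_\xi(a)-W_{\xi'}(a)|\le\eta\quad\text{for all }\xi,\xi'\in\Xi\text{ and }a\in e(\mathcal V).\tag{9}$$

The function $W$ is $2K^6$-Lipschitz in $\xi$ and $24K^6$-Lipschitz in $a$. For fixed $z$ and $a$, its mean at $\xi=\nu Gz/\sqrt d$ does not depend on $z$. It deviates from that mean by $\eta/4$ with probability at most $2\exp(-\Omega(dK^{-34}))$.

By Sudakov's inequality, $e(\mathcal V)$ has a $K^{-15}$-net of log-size $O(dK^{-170})$. The sphere of vectors $z$ has a $K^{-18}$-net of log-size $O(K\log K)$. Moving to these nets changes $W$ by $O(K^{-9})$, so a union bound proves (9). Because $\max_{a\in e(\mathcal V)}W_\xi(a)=\max_{\mathcal V}\Psi_\xi$, these maxima also differ by at most $\eta$.

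**Step 3: the output of Equilibrate.** We show that $v_j\in\mathcal V$ and
$$\Psi_{\xi_j}(\bar v)\le\Psi_{\xi_j}(v_j)+\tfrac12|\delta_j|^2+2\langle\delta_j,e(\bar v)-a_j\rangle+\eta\qquad(\bar v\in\mathcal V).\tag{10}$$
Define the ideal inputs $\mathbf u(v)$ and their equilibrium gap by
$$u_2(v)=-(c(0)+Av+\theta_j+\xi_j),\qquad u_1(v)=u_2(v)-2(e(v)-\theta_j),$$
$$H(v)=\max_{\bar v\in\mathcal V}L(\mathbf u(v),\bar v)-L(\mathbf u(v),v).$$

The sketches inside Equilibrate have $\sigma\sqrt d\le K^{19}$, so $|\hat u_1|,|\hat u_2|\le K^{20}$. By (2) with $\bar v=0$, each response $v'$ has $g(v')\ge-K^{27}$. All iterates therefore stay in $\mathcal V$. By (7) and (8), $L(\hat{\mathbf u},\cdot)$ and $L(\mathbf u(v),\cdot)$ differ by $\diamond$ on $\mathcal V$. Hence
$$L(\mathbf u(v),\bar v)\le L(\mathbf u(v),v')-\tfrac12|\bar v-v'|^2+\diamond\qquad(\bar v\in\mathcal V).\tag{11}$$

Let $v^+=(1-\alpha)v+\alpha v'$, $p=A(v'-v)$ and $q=e(v')-e(v)$. Apply (4) to $\tilde F-\frac12|u|^2$ on $\mathcal V$, with $\ell_1=3/R$ and $\Gamma=K^{27}$. Up to errors $O(K^{-400})$, it gives
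$$e(v^+)=e(v)+\alpha q,\qquad \mathbf u(v^+)=\mathbf u(v)-\alpha(p+2q,\ p).$$
Combine these with (11) and the concavity of $g$. For every $\bar v\in\mathcal V$,
$$\begin{aligned}L(\mathbf u(v^+),\bar v)-L(\mathbf u(v^+),v^+)\le{}&(1-\alpha)H(v)-\tfrac12|\bar v-v'|^2\\&-\alpha\langle p+2q,e(\bar v)-e(v')\rangle-\alpha\langle p,A(\bar v-v')\rangle\\&-\alpha(1-\alpha)\big(|p|^2+\langle p,q\rangle+2|q|^2\big)+\diamond.\end{aligned}$$
The quadratic form in the last line is nonnegative, and the middle line is at most $C\alpha K^7|\bar v-v'|$. Maximizing over $\bar v$ gives
$$H(v^+)\le(1-\alpha)H(v)+C\alpha^2K^{14}+\diamond.$$
Since $H(0)=O(K^{12})$, after $K^{24}$ iterations we have $H(v_j)=O(K^{-9})\le\eta$.

Now put $\mathbf u=\mathbf u(v_j)$. Completing the square shows that, for a number $k_j$ independent of $\bar v$,
$$\Psi_{\xi_j}(\bar v)=k_j+L(\mathbf u,\bar v)+2\langle\delta_j,e(\bar v)\rangle-\tfrac12|u_2+c(\bar v)+\xi_j|^2.$$
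At $\bar v=v_j$ the last term equals $-\frac12|\delta_j|^2$. Together with $H(v_j)\le\eta$, this proves (10).

**Step 4: a measure of progress.** Let $(u^*,v^*)$ be the saddle point of $\tilde F$. Calmness gives $|u^*|\le K^3$ and $|v^*|\le K^4$, and then $v^*\in\mathcal V$ by (1). Also $|u^*+c(v^*)|\le3K^3/R$. Define
$$\mathcal E(v)=g(v^*)-g(v)+\langle u^*,c(v^*)-c(v)\rangle+\tfrac12|c(v)+u^*|^2.$$
Then $\mathcal E(v^*)=\diamond$ and $\mathcal E(0)\le\frac12|c(0)|^2+\diamond\le K^6$. Strong concavity and (1) give
$$\mathcal E(v)\ge\tfrac12|v-v^*|^2+\tfrac12|c(v)+u^*|^2-\diamond.\tag{12}$$
Up to an additive constant, $\Psi_\xi(v)=-\mathcal E(v)-\langle\xi,c(v)+u^*\rangle$. For $\xi\in\Xi$, the inner product has absolute value at most $\mathcal E(v)/2+5\nu^2$ by (12). Therefore
$$\Psi_\xi(\bar v)-\Psi_\xi(v)\ge\tfrac12\mathcal E(v)-\tfrac32\mathcal E(\bar v)-10\nu^2.\tag{13}$$

**Step 5: one phase.** Suppose $v_0\in\mathcal V$ and $\mathcal E(v_0)\le h$. We show that $\mathcal E(v_N)\le h/2$.

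Let $v_\circ$ maximize $\Psi_{\xi_0}$ on $\mathcal V$, and set $\xi_\circ=\xi_0$ and $a_\circ=e(v_\circ)$. For $i\in\{\circ,0,\dots,N\}$, write $P_i=\Psi_{\xi_i}(v_i)$ and $E_i=P_\circ-P_i+\eta$. By Step 2, $E_i\ge0$. Inequality (13) gives
$$\mathcal E(v_\circ)\le h,\qquad E_0\le2h,\qquad \mathcal E(v_N)\le2E_N+21\nu^2.$$
By (12), $|a_\circ-a_0|\le3K|v_\circ-v_0|\le11K\sqrt h$.

By (9), $P_i\le W_{\xi_i}(a_i)\le W_{\xi_j}(a_i)+\eta$. We bound the right side using (10) and $2|\delta_j|\le24K^6$, and obtain
$$E_j-E_i\le2\langle\delta_j,a_i-\theta_j\rangle-\tfrac32|\delta_j|^2+2\eta.\tag{14}$$
No term of order $\nu^2$ appears here.

Set $\tau_j=2/(j+1)$, $z_0=a_0$ and $z_j=z_{j-1}+\delta_j/\tau_j$. Induction gives $\theta_j=(1-\tau_j)a_{j-1}+\tau_jz_{j-1}$. Combine (14) for $i=j-1$ and $i=\circ$ with weights $1-\tau_j$ and $\tau_j$:
$$E_j\le(1-\tau_j)E_{j-1}+\tau_j^2\big(|a_\circ-z_{j-1}|^2-|a_\circ-z_j|^2\big)+3\eta.$$
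We have $\tau_1=1$ and $(1-\tau_j)/\tau_j^2\le1/\tau_{j-1}^2$. Dividing by $\tau_j^2$ and summing therefore gives
$$E_N\le\tau_N^2|a_\circ-a_0|^2+3N\eta\le h/8,$$
where we used $h\ge K^{-6}$. Hence $\mathcal E(v_N)\le h/4+0.21h\le h/2$.

After the last phase, $\mathcal E(v)\le K^{-6}$. By (12), $|\tilde u-u^*|\le2K^{-3}$, so $|\nabla\varphi(\tilde u)|\le4/K\le1/10$.

**Step 6: the cost.** Since $\beta_j\le1$, inequality (14) with $i=j-1$ implies
$$E_j+|a_j-a_{j-1}|^2+\tfrac12|\delta_j|^2\le E_{j-1}+|a_{j-1}-a_{j-2}|^2+2\eta.$$
Thus $\sum_j|\delta_j|^2\le6h$. By (7), a reset caused by a large $\sigma_j$ requires $|\delta_j|\ge\nu/(4b^2)$. A phase therefore has $O(K/b+b^4)=O(K^{4/5})$ resets, each costing $O(d)$ queries.

The sketches of the $\delta_j$ cost $O(dK/b)$ in total, and those inside Equilibrate cost $O(d)$. The best responses cost $\tilde O(K^{26}\sqrt R)=\tilde O(d)$. There are $O(\log K)$ phases. ∎

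### Proof of Theorem 1

**Regular problems with $d\ge T$.** Outside Learn, no round costs more than $\tilde O(dK)$. By Lemmas 2–4, the expected cost of Algorithm 1 is
$$\tilde O\big(R\,dK^{4/5}+(R/K^2)\,dK+dK^{213}\sqrt R\big)=\tilde O\big(dT^{1-1/5000}\big).$$
Repetition reaches any accuracy with logarithmic overhead.

**Regular problems with $d<T$.** Put $\lambda=T^2/d^2-1$. Subtract $\frac\lambda2|y-\bar y|^2$ from $F$ and rescale $y$ by $\sqrt{1+\lambda}$. In our application $\nabla_yF$ is $2T^2$-Lipschitz in $y$, so the result is $d$-regular.

Solving it evaluates, at $\bar y$, the gradient of a Moreau envelope of $\min_xF(x,\cdot)$. This envelope has condition number $T^2/d^2$. Nesterov's method maximizes it with $\tilde O(T/d)$ gradients of inverse-polynomial accuracy (Schmidt, Le Roux, and Bach 2011). Gradient descent then recovers $x$ in $\tilde O(d)$ queries. The total is $\tilde O(Td^{1-1/5000})$.

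**The nonconvex problem.** In the concave case, subtract $\frac\mu2|y-y_0|^2$ from $f$, where $y_0\in\mathcal Y$ and $\mu=\epsilon^2/(32\ell D^2)$. In the strongly concave case, leave $f$ unchanged. Call the result $f'$, with value function $\Phi'$, and put $T'=\sqrt{\ell/\mu}=\Theta(T)$. The function
$$F(x,y)=f'(x,T'y)/\ell+|x-x_k|^2$$
is $T'$-regular. Its primal solution is $p_k=\arg\min_p\Phi'(p)+\ell|p-x_k|^2$.

Starting from $x_0=0$, compute $x_{k+1}$ within $\epsilon/(32\ell)$ of $p_k$. Output $x_k$ once $|x_{k+1}-x_k|\le\epsilon/(8\ell)$. Every earlier step decreases $\Phi'_{1/2\ell}$ by at least
$$\ell|p_k-x_k|^2-\ell|p_k-x_{k+1}|^2=\Omega(\epsilon^2/\ell).$$
There are thus $O(M)$ steps. Each starts within the known distance $O(D+\epsilon\sqrt M/\ell)$ of its saddle point.

The regularization changes $\Phi$ by at most $\mu D^2/2$. By strong convexity, it moves the proximal point by at most $D\sqrt{\mu/(2\ell)}=\epsilon/(8\ell)$. Hence $|\nabla\Phi_{1/2\ell}(x_k)|\le2(\frac18+\frac1{32}+\frac18)\epsilon<\epsilon$. ∎

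### Proof of Theorem 2

We construct a $T^{-2}$-strongly concave instance with $\ell=O(1)$, $D=2T$ and $\Delta=O(M)$, which is hard at a small constant accuracy $\epsilon_0$. Here $M$ may be taken to be an integer. Rescaling variables and values then gives both cases.

**The instance.** Let $n=\lfloor T\rfloor$ and $\tau=n^{-3/2}/4$. Order coordinates $q_{ij}$ lexicographically, for $1\le i\le M$ and $0\le j\le n$. Write $z_i=q_{i0}$ and $p_{i+1}=q_{in}$, and set $p_1=1$. Take weights $\kappa_0=\kappa_n=n^{-1/2}$ and $\kappa_j=1$ otherwise, and define
$$s_{ij}=\kappa_{j-1}q_{i,j-1}-\kappa_jq_{ij}-\tau\qquad(1\le j\le n).$$

Fix smooth, nonnegative, nondecreasing functions $G,Q$ with compactly supported derivatives. We require $G=0$ on $(-\infty,\frac12]$, $G=1$ on $[1,\infty)$, and $Q'\ge1$ on $[-2,2]$. Put
$$h(q,t)=\sum_i\Big[\tfrac12(-z_i-1)_+^2-G(p_i)Q(z_i)\Big]+\sum_{i,\,j\ge1}\Big[\tfrac12(s_{ij}+t_{ij})_+^2-\tfrac12t_{ij}^2\Big].$$

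Let $R_0=CMT/\epsilon_0$. Let $\rho(x)$ be $x$ times a smooth cutoff of $|x|/R_0$, equal to $1$ for $|x|\le R_0$ and to $0$ for $|x|\ge2R_0$. For matrices $U,V$ with orthonormal columns and a large constant $C_0$, define
$$f(x,y)=h(U^\top\rho(x),V^\top y)+C_0(|x|-R_0/2)_+^2-\frac{|y|^2}{2T^2},\qquad|y|\le T.$$

The function $h$ is concave in $t$. It is $O(1)$-smooth, since each variable enters boundedly many terms. At the arguments used, its gradient has norm $O(R_0)$. The Jacobian of $\rho$ is bounded and $O(1/R_0)$-Lipschitz, so $f$ is $O(1)$-smooth. Finally, $\Phi(0)\le0$ and $\Phi\ge f(\cdot,0)\ge-CM$.

**Stationary points reach the last coordinate.** Suppose $|\nabla\Phi(x)|\le\epsilon_0$. The choice of $C_0$ forces $|x|<R_0$. Thus $q=U^\top x$ and $\nabla\Phi(x)=U\nabla_qh+\gamma x$, where $\gamma\ge0$ vanishes for $|x|\le R_0/2$. Term by term, $\langle\nabla_qh,q\rangle\ge-CM$. Taking the inner product with $x$ gives $\gamma|x|\le2\epsilon_0$, so $|\nabla_qh|\le3\epsilon_0$.

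The maximizing $y$ is $Vt$ with $t=s_+/\mu'$, where $\mu'\ge T^{-2}$ and equality holds unless $|t|=T$. Put $\lambda=(s+t)_+=s_++t$. Then
$$\partial_{q_{in}}h\le-\lambda_{in}/\sqrt n,\qquad \partial_{q_{ij}}h=\lambda_{i,j+1}-\lambda_{ij}\quad(0<j<n).$$
Let $\epsilon_i$ be the norm of $\nabla_qh$ on the coordinates $q_{i1},\dots,q_{in}$. These relations give $\lambda_{ij}\le2\sqrt n\,\epsilon_i$. Hence $|t|\le|\lambda|\le6n\epsilon_0<T$, and so $s_+=t/T^2\le\lambda/T^2$. Telescoping gives
$$p_{i+1}=z_i-\tfrac14-\sqrt n\sum_js_{ij}\ge z_i-\tfrac14-6\epsilon_0\ge z_i-\tfrac12.$$
If $p_i\ge1$ and $z_i\le2$, then $\partial_{z_i}h\le-1+\lambda_{i1}/\sqrt n\le-1+6\epsilon_0$, which is impossible. By induction, $p_{M+1}\ge1$.

The proximal point of an $\epsilon_0$-stationary point lies within $\epsilon_0/(2\ell)$ of it and has $|\nabla\Phi|\le\epsilon_0$. Consequently, no $\epsilon_0$-stationary point is orthogonal to the last column of $U$.

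**The resisting oracle.** Use one block of $\lfloor d/4\rfloor$ queries for each coordinate $q_{ij}$, in order.

1. At the start of a block with $j\ge1$, choose the column of $V$ for $t_{ij}$ orthogonal to all earlier columns and dual queries.
2. During the block, answer as if $q_{ij}$, all later $q$-coordinates and all later $t$-coordinates were zero.
3. At its end, choose the column $u$ of $U$ for $q_{ij}$ orthogonal to the earlier columns and to this block's primal queries. Require also $|\langle u,\rho(x)\rangle|\le\tau/2$ for every earlier query $x$.

The last choice is made in a subspace of dimension at least $d/2$. A random unit vector there fails with probability at most $CdMT\exp(-\Omega(d\tau^2/R_0^2))$. This is below $1$ for $d\ge C(TM)^6$, so a suitable $u$ exists.

The answers agree with the final $f$. Indeed, at a query in a given block, the current $q$-coordinate and all later $t$-coordinates are exactly zero. The later $q$-coordinates are at most $\tau/2$ in absolute value. So every later $s_{ij}$ is nonpositive and every later gate $G(p_i)$ vanishes. No term containing a later coordinate contributes to $f$ or $\nabla_yf$.

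If the algorithm stops before the last block, count its output as a query in that block. The output is then orthogonal to the last column of $U$, so it is not $\epsilon_0$-stationary. This proves the bound $\Omega(dTM)$. ∎

### Proof of Corollary 1

Here $T=\Theta(\epsilon^{-1})$ and $M=\Theta(\epsilon^{-2})$, so both theorems apply. For the deterministic upper bound, use Nesterov's method in every round of Algorithm 1. This costs $\tilde O(RdK)=\tilde O(dT)$ per halving and $\tilde O(dTM)$ in total. ∎
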